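\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathds{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\qtot}{q_{\mathrm{tot}}}
\newcommand{\hphi}{\widehat\phi}
\newcommand{\tphi}{\widetilde\phi}

\title{A Note on the Sample Complexity of the\\ Group Testing-based Shapley Value Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
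\maketitle

\begin{abstract}
The Shapley value (SV) is widely used to value training data, and in general it has to be estimated by sampling. \citet{wang2023note} bound the number of samples needed by the Group Testing-based SV estimator of \citet{jia2019towards}. In this note, we give a shorter, self-contained proof of their bound. The estimator always lies within half the target error of an ordinary sample mean, and one application of Markov's inequality controls that mean. No analysis of pairwise estimation errors, union bound, or quoted concentration theorem is needed. The proof also replaces the factor $\log(N(N-1)/\delta)$ in the bound by $\log(2/\delta)$, and it covers the dummy-player variant of the estimator.
\end{abstract}

\section{Introduction}

Data valuation asks how much of a trained model's performance is owed to each training point. The Shapley value (SV) is a standard answer \citep{ghorbani2019data,jia2019towards}. Its definition involves a model trained on every subset of the $N$ data points, so it is usually estimated from a random sample of subsets.

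For fixed accuracy and confidence, the usual analysis of permutation sampling \citep{castro2009polynomial} calls for $O(N^2\log N)$ utility evaluations. \citet{jia2019towards} bring this down to $O(N(\log N)^2)$ with their Group Testing-based SV estimator, which estimates all differences between Shapley values and then solves a feasibility problem. \citet[Theorem 4]{wang2023note} revise the non-asymptotic bound and simplify its proof. Their analysis follows the steps of the algorithm: it shows that all $N(N-1)/2$ estimated differences are accurate at once, and then tracks their errors through the feasibility problem.

In this note, we prove the theorem of Wang and Jia by starting from the feasibility problem. This problem always has an explicit solution, and every other solution is close to it, however inaccurate the estimated differences are. The explicit solution is a sample mean, whose first two moments can be read off from the sampling weights. An exponential moment bound then finishes the proof. The resulting guarantee is stronger: $O(N\log N)$ evaluations suffice for the unchanged algorithm.

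The sample mean in question is known. It is the unbiased KernelSHAP estimator of \citet{covert2021improving}, in the form found by \citet[Theorems 4.4 and 4.5]{fumagalli2023shapiq}. \citet{li2026adalina} prove an $O(N\log N)$ bound for that estimator by replacing the union bound with a vector concentration inequality based on \citet{yurinsky1995sums}. The idea of estimating the values up to a common shift and then fixing the shift also appears in \citet{li2024faster}. Our contribution is the reduction of the group testing theorem to this sample mean, together with the observation that a scalar estimate and Jensen's inequality suffice to control it at every accuracy level. We use none of these earlier results without proof.

\section{Background}

This section fixes the setting, which is that of \citet{wang2023note}.

\paragraph{Data Valuation for Machine Learning.}
The data points are indexed by $\I:=\{1,\ldots,N\}$, where $N\ge2$. A \emph{utility function} assigns a score $U(S)\in[0,1]$ to each $S\subseteq\I$, such as the accuracy of a model trained on $S$. We take $U(\emptyset)=0$.\footnote{This normalization is explicit in \citet{jia2019towards}, and it is implicit in the efficiency axiom $\sum_i\phi_i=U(\I)$ of \citet{wang2023note}. To drop it, replace $U(\I)$ by $U(\I)-U(\emptyset)$ in Algorithm~\ref{alg:gt} and throughout the analysis.}

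\paragraph{The Shapley Value.}
The SV \citep{shapley1953value} is the vector $\phi=\phi(U)\in\R^N$ with coordinates
\begin{equation}
\phi_i:=\frac1N\sum_{S\subseteq\I\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big[U(S\cup\{i\})-U(S)\big].
\label{eq:sv}
\end{equation}
The weight of $S$ is the probability that $S$ is the set of points preceding $i$ in a uniformly random ordering of $\I$.

\section{Simplified Analysis for the Group Testing-based SV Estimator}
\label{sec:main}

We first recall the accuracy criterion and the algorithm. Throughout, $\eps>0$, $\delta\in(0,1)$, $\norm{\cdot}$ is the $\ell_2$-norm, and
\[
\eta:=\frac{\eps}{2\sqrt N},\qquad h(u):=(1+u)\log(1+u)-u.
\]

\begin{definition}
A random vector $\hphi\in\R^N$ is an $(\eps,\delta)$-approximation to $\phi$ if $\Pr[\norm{\hphi-\phi}>\eps]\le\delta$.
\end{definition}

The estimator samples a subset $S\subseteq\I$ by choosing a size $k\in\{1,\ldots,N-1\}$ with probability $q_k$ and then a uniform subset of that size, where
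\begin{equation}
Z:=2\sum_{k=1}^{N-1}\frac1k,\qquad
q_k:=\frac1Z\left(\frac1k+\frac1{N-k}\right)=\frac{N}{Zk(N-k)}.
\label{eq:q}
\end{equation}
Algorithm~\ref{alg:gt} describes how the samples are used.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Utility function $U$, accuracy $\eps$, number of tests $T$.}
Draw independent subsets $S_1,\ldots,S_T$ according to (\ref{eq:q}).\;
For $i<j$, set $\widehat\Delta_{i,j}\leftarrow\frac ZT\sum_{t=1}^TU(S_t)\big(\ind[i\in S_t]-\ind[j\in S_t]\big)$.\;
Return any $\hphi\in\R^N$ such that
\begin{equation}
\sum_{i\in\I}\hphi_i=U(\I),\qquad
\big|\hphi_i-\hphi_j-\widehat\Delta_{i,j}\big|\le\eta\quad\text{for all }i<j.
\label{eq:feas}
\end{equation}
\caption{The Group Testing-based SV estimator of \citet{jia2019towards}.}
\label{alg:gt}
\end{algorithm}

We center the membership indicators. For a random subset $S$ as above, define $X\in[-1,1]^N$ and $\tphi\in\R^N$ by
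\begin{equation}
X_i:=U(S)\left(\ind[i\in S]-\frac{|S|}N\right),\qquad
\tphi_i:=\frac{U(\I)}N+Z\overline X_i,
\label{eq:X}
\end{equation}
where $\overline X$ is the average of $X$ over the samples $S_1,\ldots,S_T$. The first lemma shows that $\tphi$ is unbiased and bounds its variance. The identity in it is due to \citet[Theorem 4.4]{fumagalli2023shapiq}.

\begin{lemma}
\label{lem:moments}
For every $i\in\I$, we have $\phi_i=U(\I)/N+Z\,\E[X_i]$ and $\E[X_i^2]\le1/Z$.
\end{lemma}

The second lemma ties the algorithm to $\tphi$. It holds for every outcome of the sampling.

\begin{lemma}
\label{lem:feas}
The vector $\tphi$ solves (\ref{eq:feas}), and every solution $\hphi$ satisfies $\norm{\hphi-\tphi}\le\eps/2$.
\end{lemma}

It remains to bound the deviation of $\overline X$ from its expectation. This gives the main result.

\begin{theorem}[Strengthened version of Theorem 4 in \citet{wang2023note}]
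\label{thm:main}
Whichever solution of (\ref{eq:feas}) is chosen, the output of Algorithm~\ref{alg:gt} is an $(\eps,\delta)$-approximation to $\phi$ provided that
\begin{equation}
T\ge\frac{Z\log(2/\delta)}{h(\eta)}.
\label{eq:new}
\end{equation}
In particular, this holds under the condition of Wang and Jia,
\begin{equation}
T\ge\frac{\log(N(N-1)/\delta)}{(1-\qtot)\,h\Big(\frac{\eps}{2Z\sqrt N(1-\qtot)}\Big)},
\label{eq:old}
\end{equation}
where $\qtot:=\frac{N-2}Nq_1+\sum_{k=2}^{N-1}q_k\big(1+\frac{2k(k-N)}{N(N-1)}\big)$.
\end{theorem}

The theorem holds for all $\eps>0$. For $\eps\le2\sqrt N$, the threshold in (\ref{eq:new}) is $\Theta\big(\frac N{\eps^2}\log N\log\frac2\delta\big)$, and the one in (\ref{eq:old}) is $\Theta\big(\frac N{\eps^2}\log N\log\frac N\delta\big)$.

Appendix~\ref{app:proofs} contains complete proofs of both lemmas and the theorem. The table compares the steps with those of the earlier proof.

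\begin{center}
\small
\begin{tabular}{@{}p{0.16\textwidth}p{0.41\textwidth}p{0.35\textwidth}@{}}
\toprule
Step & \citet{wang2023note} & This note\\
\midrule
Mean & A formula for $\phi_i-\phi_j$ from \citet{jia2019towards}, then a factorial calculation & Read off from the definition (\ref{eq:sv})\\[3pt]
Second moment & Binomial sums for the joint membership of two points & Variance of one Bernoulli variable\\[3pt]
Feasibility & Contradiction, using efficiency and the accuracy of every estimated difference & An average of the constraints\\[3pt]
Tail bound & Bennett's inequality, quoted, and a union bound over all pairs & Markov's inequality, applied once to a moment bounded directly\\
\bottomrule
\end{tabular}
\end{center}

\begin{remark}
Combining Lemma~\ref{lem:feas} with the bound of \citet{li2026adalina} would give the order of (\ref{eq:new}) for $\eps\le2\sqrt N$. That route relies on a concentration theorem for general sums of random vectors. Here every coordinate of $X$ obeys the same second moment bound, which lets one line of convexity do the work of that theorem, with no restriction on $\eps$.
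\end{remark}

\section{Simplified Analysis for the Dummy Player Technique}

\citet[Algorithm 2]{wang2023note} also give an estimator without a feasibility problem. It adds a point $*$ to $\I$, sets $U'(S):=U(S\setminus\{*\})$, and samples subsets of $\I\cup\{*\}$. In this section only, $Z$, $q_k$ and $\qtot$ are defined with $N+1$ in place of $N$, while $\eta$ is unchanged. The output is $\hphi:=Z\overline Y$, where $\overline Y$ is the average over $T$ samples of the vector
\[
Y_i:=U'(S)\big(\ind[i\in S]-\ind[*\in S]\big),\qquad i\in\I.
\]
Wang and Jia state a guarantee for this estimator without a separate proof. It follows from the same tail bound as Theorem~\ref{thm:main}, namely Lemma~\ref{lem:tail} in the Appendix.

\begin{theorem}[Strengthened version of Theorem 6 in \citet{wang2023note}]
For $N\ge2$, the vector $Z\overline Y$ is an $(\eps,\delta)$-approximation to $\phi$ provided that $T\ge Z\log(2/\delta)/(2h(\eta))$. In particular, this holds when
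\[
T\ge\frac{\log(N/\delta)}{(1-\qtot)\,h\Big(\frac{\eps}{Z\sqrt{N+1}(1-\qtot)}\Big)}.
\]
\end{theorem}

\begin{proof}
Deleting $*$ from a uniform ordering of $\I\cup\{*\}$ leaves a uniform ordering of $\I$ and does not change the utility gained by adding $i$ to its predecessors. Hence $\phi_i(U')=\phi_i(U)$. Also $\phi_*(U')=0$, so Lemma~\ref{lem:moments}, applied to $U'$ at $i$ and at $*$, gives $Z\,\E[Y_i]=\phi_i(U)$. Next, $|Y_i|\le1$, and $Y_i$ vanishes unless $S$ contains exactly one of $i$ and $*$. Therefore
\[
\E[Y_i^2]\le\sum_{k=1}^Nq_k\frac{2k(N+1-k)}{(N+1)N}=\frac2Z.
\]
Lemma~\ref{lem:tail} with $v=2/Z$ gives $\Pr[\norm{Z\overline Y-\phi}>\eps]\le2e^{-2Th(\eta)/Z}$, which is the first claim. The sum just displayed equals $1-\qtot$, so the second threshold is $Z\log(N/\delta)/\big(2h(\frac{\eps}{2\sqrt{N+1}})\big)$. This is at least the first threshold, because $N\ge2$ and $h$ is increasing on $[0,\infty)$.
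\end{proof}

\section{Sample Reuse and the Remaining Logarithm}

\citet{wang2023note} point out that, on average, only a fraction $2/Z=\Theta(1/\log N)$ of the samples enters a given $\widehat\Delta_{i,j}$. In (\ref{eq:X}), every sample enters every $\tphi_i$ with a nonzero weight, but the mean square of the weight $\ind[i\in S]-|S|/N$ is only $(N-1)/(NZ)$. The same loss thus appears in the variance.

For example, let $U(S)=1$ for all nonempty $S$. Then $\E[X]=0$ and the first inequality in (\ref{eq:second}) below is an equality, so
\[
\E\norm{\tphi-\phi}^2=\frac{Z^2}T\,\E\norm X^2=\frac{Z(N-1)}T.
\]
This admissible output of Algorithm~\ref{alg:gt} therefore needs $\Omega(N\log N/\eps^2)$ samples to reach mean squared error $\eps^2$. Other sampling distributions avoid this last logarithm \citep{chen2025unified,li2026adalina}.

\section{Conclusion}

Up to a deterministic error of $\eps/2$, the Group Testing-based SV estimator is a sample mean. Analyzing that mean directly gives a short proof of the bound of Wang and Jia, and shows that one of its two factors of $\log N$ can be removed without changing the algorithm.

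\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof for Lemma~\ref{lem:moments}}

\begin{proof}
Fix a set $A\subseteq\I$ of size $k$ with $0<k<N$. By (\ref{eq:q}), the coefficient of $U(A)$ in $Z\,\E[X_i]$ is
\[
\frac{N}{k(N-k)\binom Nk}\left(\ind[i\in A]-\frac kN\right)=
\begin{cases}
\phantom{-}\frac1N\binom{N-1}{k-1}^{-1}&\text{if }i\in A,\\[4pt]
-\frac1N\binom{N-1}{k}^{-1}&\text{if }i\notin A.
\end{cases}
\]
This is also its coefficient in (\ref{eq:sv}). The remaining sets, $\I$ and $\emptyset$, contribute $U(\I)/N$ to (\ref{eq:sv}), which proves the identity. Given $|S|=k$, the indicator $\ind[i\in S]$ is Bernoulli with mean $k/N$. Since $U(S)^2\le1$,
\begin{equation}
\E[X_i^2]\le\sum_{k=1}^{N-1}q_k\,\frac{k(N-k)}{N^2}=\frac{N-1}{NZ}\le\frac1Z,
\label{eq:second}
\end{equation}
as claimed.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:feas}}

\begin{proof}
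By (\ref{eq:X}), we have $\sum_i\tphi_i=U(\I)$ and $\tphi_i-\tphi_j=\widehat\Delta_{i,j}$. In terms of $d:=\hphi-\tphi$, problem (\ref{eq:feas}) therefore reads $\sum_jd_j=0$ and $|d_i-d_j|\le\eta$ for all $i,j$. The vector $d=0$ is a solution. Every solution has $|d_i|=\big|\frac1N\sum_j(d_i-d_j)\big|\le\eta$, so $\norm d\le\eta\sqrt N=\eps/2$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

We need one tail bound, whose ingredients are classical. The scalar estimate is that of \citet{bennett1962}, and the hyperbolic cosine of a norm is the test function used by \citet{pinelis1994} for martingales in Banach spaces. Averaging exponential moments in place of a union bound also appears in \citet{liu2025new}.

\begin{lemma}
\label{lem:tail}
Let $v,\eta>0$, and let $X$ be any random vector in $[-1,1]^N$ with $\E[X_i^2]\le v$ for all $i$. Its coordinates may be dependent. The average $\overline X$ of $T$ independent copies of $X$ satisfies
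\[
\Pr\big[\norm{\overline X-\E X}>v\eta\sqrt N\big]\le2e^{-Tvh(\eta)}.
\]
\end{lemma}

\begin{proof}
Put $\lambda:=\log(1+\eta)$ and $W:=\lambda T(\overline X-\E X)$. For $|x|\le1$, bounding $x^m$ by $x^2$ for $m\ge2$ in the exponential series gives $e^{\lambda x}\le1+\lambda x+(\eta-\lambda)x^2$. Since $1+y\le e^y$, it follows that $\E e^{\pm\lambda X_i}\le e^{\pm\lambda\E X_i+v(\eta-\lambda)}$. By independence of the copies, $\E e^{\pm W_i}\le e^{Tv(\eta-\lambda)}$.

The function $s\mapsto\cosh\sqrt s=\sum_{m\ge0}s^m/(2m)!$ is convex on $[0,\infty)$. Jensen's inequality at the points $W_1^2,\ldots,W_N^2$ gives
\[
\E\cosh\frac{\norm W}{\sqrt N}\le\frac1N\sum_{i=1}^N\E\cosh W_i\le e^{Tv(\eta-\lambda)}.
\]
On the event in the statement, $\cosh(\norm W/\sqrt N)\ge\frac12e^{Tv\lambda\eta}$. By Markov's inequality, this event has probability at most $2e^{Tv(\eta-\lambda-\lambda\eta)}=2e^{-Tvh(\eta)}$.
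\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:moments}, we have $\tphi-\phi=Z(\overline X-\E X)$, and Lemma~\ref{lem:tail} applies with $v=1/Z$. Under (\ref{eq:new}), it gives
\[
\Pr\big[\norm{\tphi-\phi}>\eps/2\big]\le2e^{-Th(\eta)/Z}\le\delta.
\]
Outside this event, Lemma~\ref{lem:feas} shows that every solution of (\ref{eq:feas}) satisfies $\norm{\hphi-\phi}\le\eps$.

Finally, we check that (\ref{eq:old}) implies (\ref{eq:new}). By $\sum_kq_k=1$ and (\ref{eq:q}),
\[
1-\qtot=\sum_{k=1}^{N-1}q_k\frac{2k(N-k)}{N(N-1)}=\frac2Z.
\]
The threshold in (\ref{eq:old}) is thus $Z\log(N(N-1)/\delta)/(2h(\eta/2))$. It is at least the threshold in (\ref{eq:new}): we have $N(N-1)\ge2$, and $2h(\eta/2)\le h(\eta)$ because $h$ is convex with $h(0)=0$.
\end{proof}

\paragraph{Asymptotic Analysis.}
Since $h(0)=h'(0)=0$ and $h''(u)=1/(1+u)$, we have $u^2/4\le h(u)\le u^2/2$ on $[0,1]$. For $\eps\le2\sqrt N$, both $h(\eta)$ and $h(\eta/2)$ are therefore $\Theta(\eps^2/N)$. Together with $Z=\Theta(\log N)$, this gives the two orders stated after Theorem~\ref{thm:main}.

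\end{document}
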